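# How Many Samples Must Be Stored to Estimate a Robust Statistic?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chien, Ligett and McGregor showed that robust M-, L- and R-estimators can be approximated to within $\epsilon$ from a stream of i.i.d. samples in roughly $\log(1/\epsilon)$ space, and suggested that a general principle lies behind this. We show that robustness alone gives no such principle: the worst-case space complexity of a statistic with sensitivity $\tau$ is $(\frac12+o(1))\tau/\epsilon$. We then show that the sensitivities $\tau_1,\tau_2,\dots$ of higher order do give one.

For every sequence $(\tau_k)$ we determine, up to absolute constants, how many samples must be stored. The answer is the reciprocal of the shortest distance in which a function of one variable, with $k$th derivative bounded by $\tau_k$, can rise from being identically zero to height $\epsilon$. For log-convex sequences, it follows that a finite-state algorithm storing no sample suffices at every accuracy exactly when the Denjoy–Carleman series $\sum\tau_k/\tau_{k+1}$ diverges. We also determine the total space for the standard smoothness classes. It is $\Theta(\epsilon^{-1/\beta})$ with $\beta$ derivatives, and on the Gevrey scale it is logarithmic exactly up to order 2. The algorithms use the optimal $O(\epsilon^{-2})$ samples.

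**Keywords:** data streams, robust statistics, space complexity, quasi-analytic classes

## 1 Introduction

Suppose that samples from an unknown distribution $F$ on the real line arrive one at a time, and that we want a statistic $T(F)$ to within $\epsilon$. Chien, Ligett and McGregor [4] studied the space needed when $T$ is *robust*, meaning that a perturbation of $F$ of size $\delta$ changes $T$ by at most $\tau\delta$. In their model a stored sample costs one unit of space, as does each bit of a counter. They observed that $O(\tau^2/\epsilon^2)$ space always suffices, and gave separate algorithms using about $\log(\tau/\epsilon)$ space for three classical families of estimators. They took these algorithms as evidence for a wider principle [4, Section 5], but did not formulate one. We ask:

*What quantitative form of robustness determines how many samples have to be stored, and when is that number zero?*

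We answer this in terms of bounds $\tau_k$ on the $k$th derivatives of $T$, the first derivative being the influence function. The table lists the main cases, for statistics that are robust at every distribution. Each entry is a worst case over the class, and the two columns are optimized separately.

| Assumption | Stored samples | Total space |
|---|---|---|
| robust in the sense of [4] | $(\frac12+o(1))\tau/\epsilon$ | $(\frac12+o(1))\tau/\epsilon$ |
| $\tau_1,\dots,\tau_\beta$ finite | $\Theta(\epsilon^{-1/\beta})$ | $\Theta(\epsilon^{-1/\beta})$ |
| $\tau_k=R^k(k!)^s$, $s\ge2$ | $\Theta(\log^{s-1}\frac1\epsilon)$ | $\Theta(\log^{s-1}\frac1\epsilon)$ |
| $\tau_k=R^k(k!)^s$, $1<s<2$ | $\Theta(\log^{s-1}\frac1\epsilon)$ | $\Theta(\log\frac1\epsilon)$ |
| $\tau_k=R^kk!$ (analytic) | $0$ | $\Theta(\log\frac1\epsilon)$ |

### 1) Stored Samples

Section 3 proves the first row. Our main result, Theorem 4.1, treats an arbitrary sequence $(\tau_k)$ with no regularity assumption, and reduces the number of stored samples to an extremal problem in one real variable. The classical dichotomy between quasi-analytic and non-quasi-analytic classes then separates the classes that can be handled with finite memory from those that cannot (Corollary 4.2).

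The lower bound holds for every finite number of samples and of auxiliary bits. The hard statistics are constructed for the purpose. A particular nonsmooth statistic, such as the median, can be much easier than the worst member of its class.

### 2) Total Space

Section 5 charges for bits as well. A Taylor polynomial of degree $d$ is normally estimated without bias from $d$ independent summaries of the data, which multiplies the space by $d$. We give a bounded unbiased estimator whose expected space is that of a constant number of summaries, whatever the degree. This is what makes the Gevrey bounds tight.

### 3) Earlier Work

For general robust statistics, the best previous bounds we know come from quantile sketches. The sketch of Karnin, Lang and Liberty [7] gives space $O(\frac\tau\epsilon\log\log\frac\tau\epsilon)$, and that of Gupta, Singhal and Wu [6] gives $O(\tau/\epsilon)$ words over a finite universe. Lower bounds for these sketches concern worst-case streams or queries revealed afterwards, so they do not apply to one statistic of an i.i.d. source that is known in advance. Quan and Lin [14] prove memory bounds for estimating an entire function. Kontorovich [9] shows that a single finite automaton cannot be a consistent estimator; our algorithms depend on $\epsilon$.

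Higher derivatives of statistics go back to von Mises [12]. Their effect on bias and sample size is well studied; see Koltchinskii [8], and Chang and Kuchibhotla [3], who also treat Gevrey classes. We know of no earlier work that determines space complexity from them.

Several of our tools are classical. Lemma 2.5 is a Shannon counting argument, and Lemma 4.3 is a form of Smolyak's lemma in optimal recovery [11]. Lemma 4.4 uses the dyadic decomposition of Rademacher and Menshov, and is a quantitative relative of Pełczyński's theorem that polynomials on $C(K)$ spaces are weakly sequentially continuous [13]. Random truncation of Taylor series, used in Section 5, is an old device; see [2, 5].

**Notation:** Distributions are identified with their cdfs, and $\Delta_x$ is the point mass at $x$. For a finite set $A$, $F_A$ is the uniform distribution on $A$. We write $\|\cdot\|$ for the supremum norm and $d_L$ for the Lévy distance, so that $d_L(F,G)\le\|F-G\|$. Let $W$ be the space of right-continuous functions of bounded variation on $\mathbb R$, normed by $\|\cdot\|$, and let $V$ be the subspace of functions vanishing at $\pm\infty$. For a $k$-linear form $L$ we abbreviate $L[v,\dots,v]$ to $L[v^k]$.

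## 2 Higher-Order Robustness: Background and Preliminaries

An algorithm has $r$ *registers* and $b$ *bits*, and reads a fixed finite number of samples. Its *space* is $r+b$. A register is empty or holds a sample. At each step the algorithm examines its memory, the new sample and fresh random coins. It then rewrites the bits, and refills the registers from their old contents and the new sample. The output is a function of the final memory.

We do not charge for computing the updates or the output. The lower bounds also allow a free clock. To *estimate* $T(F)$ is to be within $\epsilon$ of it with probability at least $2/3$. Statistics are assumed Borel in the atoms and weights of a finitely supported distribution.

In [4], $T$ is called $(\sigma,\tau)$-robust at $F$ if $|T(G)-T(F)|\le\tau d_L(F,G)$ whenever $d_L(F,G)\le\sigma$. We call this *Lévy-robustness*. Derivatives require a norm, and we use the customary one, $\|\cdot\|$. A *sensitivity sequence* $\boldsymbol\tau$ of order $\beta\in\{1,2,\dots,\infty\}$ consists of positive reals $\tau_k$, one for each integer $1\le k\le\beta$.

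**Definition 2.1.** *Let $0<\sigma\le\infty$, and let $B$ be the set of distributions $G$ with $\|G-F\|<\sigma$. The statistic $T$ is* $(\sigma,\boldsymbol\tau)$-robust at $F$ *if there are symmetric $k$-linear forms $T_G^{(k)}$ on $V$ of norm at most $\tau_k$, for $G\in B$ and $1\le k<\beta$, with the following property. For $G,H\in B$ and $v=H-G$, the function $g(u)=T(G+uv)$ on $[0,1]$ satisfies*

- *$g^{(k)}(u)=T^{(k)}_{G+uv}[v^k]$ for $1\le k<\beta$;*
- *$g^{(k-1)}$ is $\tau_k\|v\|^k$-Lipschitz for $1\le k\le\beta$.*

*If $\sigma=\infty$, we call $T$* globally $\boldsymbol\tau$-robust.

By polarization, the forms $T^{(k)}_G$ are determined by $T$ and $G$. The influence function at $G$ is $x\mapsto T_G^{(1)}[\Delta_x-G]$. We call $\tau_k=R^k(k!)^s$ a *Gevrey sequence* of order $s\ge1$.

**Example:** For a probability measure $\mu$, the statistic $\int\Phi(x,G(x))\,d\mu(x)$ is globally robust with any $\tau_k\ge\sup|\partial_2^k\Phi|$. This includes the Cramér–von Mises statistic. An L-estimator with a smooth normalized weight $h$ supported in $[a,1-a]$ has
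$$T_G^{(k)}[v_1,\dots,v_k]=-\int h^{(k-1)}(G(x))\,v_1(x)\cdots v_k(x)\,dx .$$
For $\sigma<a$ it is therefore robust at $F$, with $\tau_k$ equal to $\|h^{(k-1)}\|$ times an interquantile range of $F$.

The following quantity governs the answer.

**Definition 2.2.** *A function $g$ on an interval is* admissible *if $g^{(k-1)}$ exists and is $\tau_k$-Lipschitz for all $1\le k\le\beta$. The* take-off distance *$t^*(\epsilon)$ is the infimum of those $t>0$ for which some admissible $\phi$ on $(-\infty,t]$ vanishes on $(-\infty,0]$ and has $\phi(t)\ge\epsilon$. It is $\infty$ if there is no such $t$.*

### 2.1 Preliminary Results

We use two standard theorems.

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [10]: the empirical distribution $F_M$ of $M$ samples satisfies $\Pr[\|F_M-F\|>\eta]\le2e^{-2M\eta^2}$.
- The Denjoy–Carleman theorem [15, Chapter 19]: let $\boldsymbol\tau$ be infinite and log-convex, and consider smooth functions with $|g^{(k)}|\le C^k\tau_k$ for some $C$ and all $k\ge1$. If $\sum\tau_k/\tau_{k+1}=\infty$, such a function on an interval is zero as soon as it vanishes to infinite order at one point. Otherwise there is a nonzero such function on $\mathbb R$ with compact support.

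**Lemma 2.3.**

1. *$t^*(\epsilon)\ge(k!\,\epsilon/\tau_k)^{1/k}$ for each $k\le\beta$, and $t^*(\lambda\epsilon)\le\lambda t^*(\epsilon)$ for $\lambda\ge1$.*
2. *As $\epsilon\to0$, $t^*(\epsilon)=\Theta(\epsilon^{1/\beta})$ for a sequence of finite order $\beta$, and $t^*(\epsilon)=\Theta(\log^{1-s}\frac1\epsilon)$ for a Gevrey sequence with $s>1$.*
3. *For an infinite log-convex sequence, $t^*\equiv\infty$ if $\sum\tau_k/\tau_{k+1}=\infty$. Otherwise $t^*(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* (1) Taylor's theorem gives $\phi(t)\le\tau_kt^k/k!$. If $\phi$ is admissible, so is $\lambda\phi(x/\lambda)$.

(2) For the lower bounds, use (1) with $k=\beta$ or $k=\lceil\ln\frac1\epsilon\rceil$. For the upper bounds, take $\phi(x)=cx^\beta$ or $\phi(x)=\exp(-(cx)^{-1/(s-1)})$ for $x>0$, with $c$ small. Cauchy's estimate on a circle about $x$ of radius proportional to $x$ bounds the $k$th derivative of the second function by $(C_sc)^k(k!)^s$.

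(3) This follows from the Denjoy–Carleman theorem. In the convergent case, rescale a compactly supported function to make it admissible, and translate its support to begin at $0$. It is then nonzero at points arbitrarily close to $0$. ∎

Our algorithms start from a coarse approximation of $F$, which we call the *pilot*.

**Lemma 2.4.** *Fix $0<\gamma<1$ and let $K$ be sufficiently large. Using space $K+o(K)$ and $O_\gamma(K^2)$ samples, one can select samples $y_1,\dots,y_K$ such that, with probability at least $0.9$, the distribution $F_0=\frac1K\sum\Delta_{y_i}$ satisfies $\|F_0-F\|\le(\frac12+\gamma)/K$.*

*Proof.* Let $u_i=(i-\frac12)/K$. It suffices to arrange that
$$F(y_i)\ge u_i-\gamma/K\quad\text{and}\quad F(y_i-)\le u_i+\gamma/K. \tag{1}$$
Indeed, $y_i\le x$ then forces $i\le KF(x)+\frac12+\gamma$, while $y_i>x$ forces $i\ge KF(x)+\frac12-\gamma$. Put $\theta=\gamma/(4K)$ and proceed in three stages.

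First, store $\ell=\lceil K^{2/3}\ln^2K\rceil$ samples as cut points. With probability $1-o(1)$, every open gap they determine, including the two unbounded ones, has mass at most $K^{-2/3}$.

Second, count $O(\theta^{-2})$ fresh samples by cut point and by gap, using $O(\ell\log K)$ bits. By DKW, their empirical cdf $\hat F$ is within $\theta$ of $F$ with probability $0.95$. We know $\hat F(c)$ and $\hat F(c-)$ at each cut point $c$. Set $y_i=c$ whenever $\hat F(c-)<u_i\le\hat F(c)$.

Third, process the gaps in groups of $\lceil K^{1/4}\rceil$. For each group, draw $M=\lceil K^{4/3}\ln^2K\rceil$ samples and store those that fall in its gaps. On a gap $(c,c')$ define
$$\tilde F(x)=\hat F(c)+\tfrac1M\#\{\text{stored samples in }(c,x]\}.$$
By Bernstein's inequality, the last term differs from its mean by more than $\theta/2$ with probability $e^{-\Omega(\ln^2K)}$. By monotonicity, a union bound over $O(1/\theta)$ values and left limits in each gap gives $|\tilde F-F|\le2\theta$ on all gaps, with probability $1-o(1)$.

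For each $i$ with $\hat F(c)<u_i\le\hat F(c'-)$, let $y_i$ be the first stored point of the gap at which $\tilde F\ge u_i$, or $c'$ if there is none. If $c'=\infty$ there is such a point, since $1-2\theta>u_K$. In every case (1) holds.

With probability $1-o(1)$, each group stores $O(K^{11/12}\ln^2K)$ samples; we abort otherwise. This space is reused between groups. The third stage reads $O(K^{7/4}\ln^4K)$ samples in all. ∎

The next lemma applies to algorithms whose memory contents are arbitrary.

**Lemma 2.5.** *Let $\mathcal A$ be a family of $m$ subsets of size $K$ of an $n$-point set. There is $f:\mathcal A\to\{\pm1\}$ with the following property. If an algorithm has $S\ge2$ memory states, reads $N\ge1$ samples, and outputs $f(A)$ with probability at least $2/3$ on each $F_A$, then $NnS\ln S>m/100$.*

*Proof.* Generate each sample by choosing a uniform index in $[K]$ and taking the corresponding element of $A$. By averaging, we can fix the indices and the coins so that the algorithm is right on $2m/3$ sets. The number of maps $\mathcal A\to\{\pm1\}$ obtainable in this way is at most $K^NS^{NnS}2^S\le e^{3NnS\ln S}$.

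At most $(m/100)^2\le e^{m/50}$ pairs $(N,S)$ violate the conclusion, and together they yield at most $e^{m/20}$ maps. By Hoeffding's inequality, a random $f$ agrees with a given map on $2m/3$ sets with probability at most $e^{-m/18}$. So some $f$ defeats all of them. ∎

On inputs from an $n$-point set, an algorithm with $r$ registers and $b$ bits has at most $2^b(n+1)^r$ states. For fixed $r$, $b$ and $N$ we therefore have
$$NnS\ln S=O(n^{r+1}\log n). \tag{2}$$

## 3 Lévy-Robust Statistics

**Theorem 3.1.** *Fix $\sigma,\tau>0$ and $0<\gamma<1$. As $\epsilon\to0$, every statistic can be estimated wherever it is $(\sigma,\tau)$-Lévy-robust, using space $(\frac12+\gamma+o(1))\tau/\epsilon$ and $O_\gamma(\tau^2/\epsilon^2)$ samples.*

*Conversely, for each $\epsilon$ there is a statistic, $\tau$-Lipschitz in $d_L$ on all distributions, whose estimation requires at least $\tau/(2\epsilon)-2$ registers.*

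*Proof.* For the upper bound, apply Lemma 2.4 with $K=\lceil(\frac12+\gamma)\tau/\epsilon\rceil$ and output $T(F_0)$.

For the lower bound, let $K$ be the largest integer below $\tau/(2\epsilon)$. We may assume $K\ge2$. Choose disjoint sets of integers $X_n$ with $|X_n|=n$ for $n\ge K$, and use Lemma 2.5 to assign signs $f(A)$ to the $K$-subsets of each. For distinct $A,A'$, the cdfs $F_A$ and $F_{A'}$ differ by at least $1/K$ throughout some interval $[j,j+1)$. Hence $d_L(F_A,F_{A'})\ge1/K$, and by the triangle inequality
$$T(F)=\tau\sum_Af(A)\max\Big\{0,\frac1{2K}-d_L(F,F_A)\Big\}$$
is $\tau$-Lipschitz. Since $\tau/(2K)>\epsilon$, an estimate of $T(F_A)$ has sign $f(A)$. If $r\le K-2$, then (2) is $o\big(\binom nK\big)$, which contradicts Lemma 2.5 for large $n$. ∎

## 4 General Sensitivity Sequences

Let $\mathsf{Reg}(\sigma,\boldsymbol\tau,\epsilon)$ be the least $r$ such that every statistic $T$ has an $r$-register algorithm that estimates it at every $F$ where it is $(\sigma,\boldsymbol\tau)$-robust. This section proves the following.

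**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $\sigma$, $\boldsymbol\tau$ and $\epsilon$, with $\rho=\min\{\sigma,t^*(\epsilon)\}$,*
$$\Big\lfloor\frac1{200\rho}\Big\rfloor-1\ \le\ \mathsf{Reg}(\sigma,\boldsymbol\tau,\epsilon)\ \le\ \frac C\rho .$$
*The upper bound is attained with $O(1+\sigma^{-2}+\tau_1^2/\epsilon^2)$ samples and a number of bits that depends only on $\sigma,\boldsymbol\tau,\epsilon$.*

With Lemma 2.3, this gives the remaining entries for stored samples in the table, and the following dichotomy.

**Corollary 4.2.** *Let $\boldsymbol\tau$ be infinite and log-convex. If $\sum\tau_k/\tau_{k+1}=\infty$, then for every $\epsilon$, every globally $\boldsymbol\tau$-robust statistic can be estimated at all distributions on $\mathbb R$ with finitely many bits and no registers. If the series converges, the number of registers required tends to infinity as $\epsilon\to0$.*

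### 4.1 The Upper Bound

The argument has two steps. Within the take-off distance of the pilot, $T$ is nearly determined by its derivatives at the pilot, and so is close to a polynomial. This need not be a Taylor polynomial. Next, a polynomial whose forms are bounded in the supremum norm is nearly determined by a finite histogram. So only the pilot needs registers.

**Lemma 4.3.** *If $0<t<t^*(\epsilon)$, there are an integer $0\le d<\beta$ and reals $c_1,\dots,c_d$ such that every admissible $g$ on $[0,t]$ satisfies*
$$\Big|g(t)-g(0)-\sum_{k=1}^dc_kg^{(k)}(0)\Big|\le\epsilon .$$

*Proof.* Let $\mathcal G$ be the set of admissible $g$ with $g(0)=0$. It is convex and symmetric. By Arzelà–Ascoli, it is compact under uniform convergence of each derivative of order less than $\beta$.

No $g\in\mathcal G$ has $g(t)\ge\epsilon$ and $g^{(k)}(0)=0$ for all $k<\beta$, because its extension by zero would contradict $t<t^*(\epsilon)$. By compactness, the same is true with finitely many conditions, say those for $k\le d$. Thus the compact, convex, symmetric set
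$$Y=\{(g(t),g'(0),\dots,g^{(d)}(0)):g\in\mathcal G\}$$
omits $(\epsilon,0,\dots,0)$. Choose a separating vector $a$, so that $\langle a,y\rangle<a_0\epsilon$ on $Y$. Since $0\in Y$, we have $a_0>0$. Take $c_k=-a_k/a_0$ and use the symmetry of $Y$. ∎

**Lemma 4.4.** *Let $L$ be a symmetric $k$-linear form on $V$ of norm at most $1$, let $F_0$ be a distribution, and put*
$$h(x_1,\dots,x_k)=L[\Delta_{x_1}-F_0,\dots,\Delta_{x_k}-F_0].$$
*For every $m\ge1$ there is a partition of $\mathbb R$ into at most $m$ intervals, possibly including single points, such that moving one argument within its interval changes $h$ by at most $\Lambda^{k-1}/m$, where $\Lambda=1+\lceil\log_2m\rceil$.*

*Proof.* Call $[x,y)$ *bad* if $|h(x,z)-h(y,z)|>\Lambda^{k-1}/m$ for some $z\in\mathbb R^{k-1}$. We claim that there are no $m$ disjoint bad intervals. Suppose $I_1,\dots,I_m$ were such intervals, with witnesses $(z_{i2},\dots,z_{ik})$. As $\Delta_x-\Delta_y=\mathbf 1_{[x,y)}$, we would have
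$$\sum_{i=1}^m\big|L[\mathbf 1_{I_i},\Delta_{z_{i2}}-F_0,\dots,\Delta_{z_{ik}}-F_0]\big|>\Lambda^{k-1}. \tag{3}$$

Fix a position $l\ge2$, and sort $z_{1l},\dots,z_{ml}$ as $w_0\le\dots\le w_{m-1}$. Then
$$\Delta_{w_j}-F_0=(\Delta_{w_0}-F_0)-\mathbf 1_{[w_0,w_j)}.$$
The binary expansion of $j$ splits $[w_0,w_j)$ into intervals $[w_{a2^\nu},w_{(a+1)2^\nu})$, at most one for each $0\le\nu<\Lambda-1$. So position $l$ has $\Lambda$ finite families in $V$ with two properties. The members of each family have disjoint supports and norm at most $1$. Each $\Delta_{z_{il}}-F_0$ is a sum of at most one member from each family.

Expand (3) according to the $\Lambda^{k-1}$ ways of choosing one family per position, and fix one choice. Let $e_{il}$ be the member used by $z_{il}$, discarding any $i$ for which one is missing. Give the members $e$ of the family at position $l$ independent random signs $\chi_{l,e}$, and let $\zeta_l=\sum_e\chi_{l,e}\,e$. Then $\|\zeta_l\|\le1$, and
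$$L[\mathbf 1_{I_i},e_{i2},\dots,e_{ik}]=\mathbb E\Big[L[\mathbf 1_{I_i},\zeta_2,\dots,\zeta_k]\prod_{l=2}^k\chi_{l,e_{il}}\Big].$$
This choice of families therefore contributes at most $\mathbb E\sum_i|L[\mathbf 1_{I_i},\zeta_2,\dots,\zeta_k]|$. That is at most $1$, since every function $\sum_i\pm\mathbf 1_{I_i}$ has norm at most $1$. Summing over the choices contradicts (3).

Now let $n(x)$ be the largest number of disjoint bad intervals contained in $(-\infty,x)$. It is nondecreasing and takes values in $\{0,\dots,m-1\}$. If $[x,y)$ is bad, then $n(y)>n(x)$. The level sets of $n$ form the required partition. ∎

In particular, $h$ is a uniform limit of step functions, and hence Borel. The bound in the supremum norm is essential here: the bounded kernel $\mathbf 1[x=y]$ admits no such partition.

> **Algorithm 1** General sensitivities
>
> 1. Let $t=\min\{1,\rho/5\}$. If $t=1$, set $F_0=\Delta_0$. Otherwise compute a pilot $F_0$ with error at most $t/2$.
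> 2. With the coefficients of Lemma 4.3 for $t$ and $\epsilon/4$, define
> $$P(G)=T(F_0)+\sum_{k=1}^dc_kt^{-k}\,T_{F_0}^{(k)}[(G-F_0)^k].$$
> 3. Choose a finite partition of $\mathbb R$ such that moving the points of an empirical distribution within their cells changes $P$ by at most $\epsilon/4$.
> 4. Count $M=O(t^{-2}+\tau_1^2/\epsilon^2)$ fresh samples by cell. Let $H$ place the observed frequency of each cell at a representative point. Output $P(H)$.

Here and below, an algorithm outputs $0$ if the forms it needs do not exist at $F_0$ with the stated norms.

*Proof of Theorem 4.1, upper bound.* Lemma 2.3 gives $t^*(\epsilon/4)\ge\rho/4>t$, so Lemma 4.3 applies in step 2.

For an empirical distribution $G$, the value $L[(G-F_0)^k]$ is the average of $h$ over all $k$-tuples of its points. Moving these points within the cells of Lemma 4.4 changes the value by at most $k\|L\|\Lambda^{k-1}/m$, which tends to $0$ as $m\to\infty$. So step 3 can use a common refinement of $d$ partitions. Its size is bounded in terms of $\sigma,\boldsymbol\tau,\epsilon$. It is determined by the pilot and need not be stored.

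By DKW, the fresh samples satisfy $\|F_M-F\|\le\min\{t/2,\epsilon/(4\tau_1)\}$ with probability at least $0.9$. Suppose this holds and the pilot, if any, succeeds. Then $F_0$ and $F_M$ lie in the ball $B$, and $\|F_M-F_0\|\le t$. Hence $u\mapsto T(F_0+\frac ut(F_M-F_0))$ is admissible on $[0,t]$. Each of
$$|T(F)-T(F_M)|,\qquad|T(F_M)-P(F_M)|,\qquad|P(F_M)-P(H)|$$
is therefore at most $\epsilon/4$.

No registers are used if $t=1$, and $O(1/t)=O(1/\rho)$ are used otherwise. The sample bound follows from $t^*(\epsilon)\ge\epsilon/\tau_1$. ∎

### 4.2 The Lower Bound

We place disjoint bumps around distributions with about $1/\rho$ atoms. Each bump is a function $\phi$ from Definition 2.2 composed with a quadratic. Composition does not preserve an arbitrary sequence of derivative bounds in general. It does so here because $\phi$ vanishes nearby, so that its higher derivatives control its lower ones.

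*Proof of Theorem 4.1, lower bound.* Let $D=\lfloor1/(200\rho)\rfloor$ and $K=2D$. We may assume $D\ge2$. For the primes $q\ge K$, choose disjoint sets $X_q$ of $Kq$ even integers, and identify $X_q$ with $[K]\times\mathbb F_q$. Let $\mathcal A_q$ consist of the $q^D$ graphs $\{(i,\pi(i)):i\in[K]\}$ of polynomials $\pi$ of degree less than $D$. Assign them signs $f$ by Lemma 2.5. Two distinct sets in $\bigcup_q\mathcal A_q$ share at most $D-1$ points.

For an even integer $a$, let $p_a(F)=\int\max\{0,1-|x-a|\}\,dF(x)$. Then $\sum_ap_a(F)\le1$, and integration by parts gives $|p_a(v)|\le2\|v\|$ for $v\in V$. Define
$$Q_A(F)=\frac1K\sum_{a\in A}\big(Kp_a(F)-1\big)^2,\qquad U_A=\{F:Q_A(F)\le\tfrac1{16}\}.$$
On $U_A$, Cauchy–Schwarz gives $\sum_{a\in A}|p_a-1/K|\le\frac14$. So for $A'\ne A$, the sum of $p_a$ over $A'\setminus A$ is at most $\frac14$ on $U_A$ and at least $\frac14+\frac1K$ on $U_{A'}$. The sets $U_A$ are thus at mutual distance at least $1/(2K^2)$.

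We construct a statistic $T$ that is robust at every $F_A$ and satisfies $f(A)T(F_A)\ge2\epsilon$. This suffices, because with $r\le D-2$ and $n=Kq$ the bound (2) is $o(q^D)$, contradicting Lemma 2.5.

If $\rho=\sigma$, let $T=2\epsilon f(A)$ on $U_A$, and let $T=0$ outside these sets. Since $2K\sigma\le\frac14$, the ball of radius $\sigma$ about $F_A$ lies in $U_A$. So $T$ is constant on that ball.

Otherwise $\rho=t^*(\epsilon)$. By Lemma 2.3 there are $t\le3\rho$ and a function $\phi$ as in Definition 2.2 with $\phi(t)\ge2\epsilon$. Let
$$u_A=t(1-16Q_A),\qquad T(F)=\sum_Af(A)\,\phi(u_A(F)).$$
The term indexed by $A$ vanishes outside $U_A$, so locally at most one term is nonzero. Also $T(F_A)=f(A)\phi(t)$. It remains to bound the derivatives of one term on $U_A$.

Put $c=16Kt$, so that $c\le\frac12$. On $U_A$, the first derivative of $Q_A$ has norm at most $4K\sqrt{Q_A}\le K$. The second has norm at most $8K^2$, and the others vanish. So the first two derivatives of $u_A$ have norms at most $c$ and $c^2/(2t)$. Integrating $j$ times from $0$ gives $|\phi^{(k-j)}|\le\tau_kt^j/j!$.

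By the chain rule, the $k$th derivative of $\phi\circ u_A$ is a sum over the partitions of its $k$ arguments into $j$ pairs and $k-2j$ singletons. Its norm is at most
$$\sum_j\frac{k!}{j!\,(k-2j)!\,2^j}\cdot\frac{\tau_kt^j}{j!}\cdot c^{k-2j}\Big(\frac{c^2}{2t}\Big)^j=\tau_kc^k\sum_j\frac{k!\,4^{-j}}{j!\,j!\,(k-2j)!}\le\tau_k(2c)^k\le\tau_k ,$$
since the last sum is part of the expansion of $(\frac12+\frac12+1)^k$. When $k=\beta<\infty$, the same calculation applies almost everywhere on each segment, using the Lipschitz constant of $\phi^{(\beta-1)}$ in place of $|\phi^{(\beta)}|$. Thus $T$ is globally $\boldsymbol\tau$-robust. ∎

**Remark (Lévy-robustness):** The last statistic is also $\tau_1$-Lipschitz in $d_L$. For $\delta>d_L(F,G)$, let $H(x)$ be the median of $G(x-\delta)$, $F(x)$ and $G(x+\delta)$. Then $\|H-F\|\le\delta$, and the quantiles of $H$ and $G$ differ by at most $\delta$. Hence $|p_a(F)-p_a(G)|\le3d_L(F,G)$. On $U_A$, the derivative of $u_A$ in the direction $G-F$ is therefore at most $\frac32c\,d_L(F,G)$ in absolute value.

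**Remark (Arbitrary memory contents):** Allowing arithmetic on stored values does not change the order of the bound. On the universe $X_q$, of size $n$, Lemma 2.5 shows that any algorithm reading at most $n^{D/2}$ samples needs $(D/2-1-o(1))\log_2n$ bits. Algorithm 1 uses $O(\rho^{-1}\log n)$ bits there, plus a number independent of $n$. So for small $\rho$, the coefficient of $\log n$ in the bit complexity is $\Theta(1/\rho)$.

**Remark (Explicit signs):** For the register bound, $f(A)$ can be the Legendre symbol $\chi$ of the coefficient of $x^{D-1}$ in $\pi$, with either sign used when that coefficient is zero. The argument is that of Babai, Nisan and Szegedy [1].

Let $r\le D-2$, and fix the coins and the first coordinates of the samples. Record the bit strings, the register moves and the output sign of a run. The number of possible records is independent of $q$. The indicator of a record is a product $\prod_Eh_E$ over the $\ell=\binom K{D-1}$ sets $E\subset[K]$ of size $D-1$, where $h_E$ depends only on $\pi|_E$. Each $h_E$ is invariant under adding multiples of the monic polynomial $\prod_{i\in E}(x-i)$. Applying Cauchy–Schwarz once in each of these directions, and then Weil's bound for character sums, gives
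$$\Big|\mathbb E_\pi\,\chi\prod_Eh_E\Big|^{2^\ell}\le\mathbb E_{x\in\mathbb F_q,\,z\in\mathbb F_q^\ell}\prod_{\omega\in\{0,1\}^\ell}\chi(x+\omega\cdot z)=O_\ell(q^{-1/2}).$$
So the average success probability tends to $\frac12$ as $q\to\infty$.

## 5 Finite-Order and Gevrey Statistics

Algorithm 1 may use very many bits. We now charge for them. Define $\mathsf{Space}(\sigma,\boldsymbol\tau,\epsilon)$ like $\mathsf{Reg}$, with $r+b$ in place of $r$. In this section $\epsilon\to0$, and constants may depend on $\sigma$ and $\boldsymbol\tau$.

**Theorem 5.1.** *For a sequence of finite order $\beta$, $\mathsf{Space}(\sigma,\boldsymbol\tau,\epsilon)=\Theta(\epsilon^{-1/\beta})$. For a Gevrey sequence of order $s\ge1$,*
$$\mathsf{Space}(\sigma,\boldsymbol\tau,\epsilon)=\Theta\big(\log^{\max\{1,s-1\}}\tfrac1\epsilon\big).$$
*Both upper bounds are attained with $O(\epsilon^{-2})$ samples, which is optimal.*

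For $\beta=1$ the upper bound follows from Lemma 2.4, so assume $\beta\ge2$. We choose a degree $d$ and a radius $\eta$ as follows.

- For finite order, let $d=\beta$ and $\eta=(\beta!\,\epsilon/(4\tau_\beta))^{1/\beta}$.
- For a Gevrey sequence, let $d=\lceil\log_2(4/\epsilon)\rceil$ and $\eta=d^{-\max\{1,s-1\}}/(600R)$.

In the second case, the numbers $(300R\eta)^k(k!)^{s-1}$ at least halve at each step from $k=0$ to $k=d$. So in both cases $\eta<\sigma$ for small $\epsilon$, and
$$\frac{\tau_d\eta^d}{d!}\le\frac\epsilon4,\qquad\Gamma:=\sum_{k=2}^{d-1}\frac{\tau_k(300\eta)^k}{k!}=O(\eta^2),\qquad\log\frac1\epsilon=O(\eta^{-1}),\qquad\eta^{-4}=O(\epsilon^{-2}). \tag{4}$$
Our target is space $O(1/\eta)$.

Fix a pilot $F_0$ with $K=O(1/\eta)$ points such that $v=F-F_0$ has norm at most $\eta$. The map
$$w\mapsto w-w(-\infty)(1-F_0)-w(\infty)F_0$$
projects $W$ onto $V$ and has norm at most $2$. Composing with it extends $T_{F_0}^{(k)}$ to a form $L_k$ on $W$ of norm at most $2^k\tau_k$. By Taylor's theorem,
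$$|T(F)-T(F_0)-L_1[v]-P(v)|\le\frac\epsilon4,\qquad\text{where }P(w)=\sum_{k=2}^{d-1}\frac{L_k[w^k]}{k!}. \tag{5}$$

The pilot points cut the line into at most $K+1$ cells $I_a$ on which $F_0$ is constant. Each has the form $[y,y')$ or $(-\infty,y')$. We first show that one register can hold a nearly unbiased version of $v$ on one cell. We then show that $P(v)$ can be estimated from one such version per cell on average.

**Lemma 5.2.** *Given a cell $I$, one can generate a random $\xi\in W$ supported on $I$, with $\|\xi\|\le6\eta$ and $\|\mathbb E\xi-v\mathbf 1_I\|\le\epsilon^2$. This takes $O(\eta^{-3})$ samples and $O(\log\frac1\eta)$ working space, and $\xi$ is described by one register and two bits.*

*Proof.* Let $y<y'$ be the endpoints of $I$, and let $G$ be the empirical cdf of $O(\eta^{-2}\log\frac1\epsilon)$ fresh samples. Compute $\kappa=G(y)-F_0(y)$ and the fraction $\mu$ of samples in $(y,y')$. Keep a uniformly random one of these samples, $X$, by reservoir sampling. If $|\kappa|>2\eta$ or $\mu>4\eta$, set $\xi=0$. Otherwise set
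$$\xi=\begin{cases}6\eta\,\mathrm{sign}(\kappa)\,\mathbf 1_I&\text{with probability }|\kappa|/(6\eta),\\ 6\eta\,\mathbf 1_{[X,y')}&\text{with probability }\mu/(6\eta),\\ 0&\text{otherwise.}\end{cases}$$
When the test passes, the mean of $\xi$ given the samples is $(G-F_0)\mathbf 1_I$. This function has norm at most $1$ and unconditional mean $v\mathbf 1_I$. The test passes whenever $\|G-F\|\le\eta$, which by DKW fails with probability at most $\epsilon^2$. ∎

Means of functions are taken pointwise, but they commute with bounded linear functionals. Indeed, averages of independent copies of $\xi$ converge uniformly to $\mathbb E\xi$ by Glivenko–Cantelli, and the strong law applies to the values of the functional. The same holds for $\Delta_X$ with $X\sim F$. By Fubini's theorem, means also commute with bounded multilinear forms in independent arguments. Lemma 4.4 supplies the measurability.

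For each cell $I_a$, let $\xi_{a,1},\xi_{a,2},\dots$ be outputs of Lemma 5.2, and let $J_a\ge0$ satisfy $\Pr[J_a\ge j]=2^{-j}$. All of these are independent. Put $\bar v=\sum_a\mathbb E\xi_{a,1}$. For a multi-index $\alpha$, let $\xi^\alpha$ be the list of all $\xi_{a,i}$ with $i\le\alpha_a$. Define
$$Z=\sum_{\substack{\alpha\le J\\2\le|\alpha|<d}}\frac{2^{|\alpha|}}{\alpha!}\,L_{|\alpha|}[\xi^\alpha]. \tag{6}$$
This sum may have exponentially many terms, and a termwise bound would be useless. We bound it by writing it as an average of values of $P$ at small complex arguments.

**Lemma 5.3.** *We have $\mathbb EZ=P(\bar v)$, and always $|Z|\le\Gamma$.*

*Proof.* The first claim follows from $\Pr[\alpha\le J]=2^{-|\alpha|}$ and the multinomial theorem.

For the second, fix $J$ and all the $\xi_{a,i}$. Extend the forms to complex-valued functions, which multiplies the norm of $L_k$ by at most $2^k$. Define independent random functions $w_a$ as follows. For each $1\le j\le J_a$, with probability $2^{-j}$ let
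$$w_a=\lambda_j\sum_{i=1}^j\omega_i\,\xi_{a,i},\qquad\lambda_j=4\,(2/j!)^{1/j},$$
where $(\omega_1,\dots,\omega_j)$ has density $1+\mathrm{Re}(\omega_1\cdots\omega_j)$ with respect to the uniform measure on the torus. With the remaining probability let $w_a=0$.

Under this density $\omega_1\cdots\omega_j$ has mean $\frac12$, and every other nonconstant monomial in the $\omega_i$ has mean $0$. So for any symmetric $j$-linear form $L$ with $1\le j\le J_a$,
$$\mathbb E\,L[w_a^j]=2^{-j}\lambda_j^j\,\frac{j!}2\,L[\xi_{a,1},\dots,\xi_{a,j}]=2^jL[\xi_{a,1},\dots,\xi_{a,j}].$$
For $j>J_a$ the mean is $0$. Let $w=\sum_aw_a$. Expanding $P(w)$ and applying these identities one cell at a time gives $\mathbb EP(w)=Z$.

Since $j!\ge e(j/e)^j$, we have $j\lambda_j\le4e$, and so $\|w_a\|\le66\eta$. The $w_a$ have disjoint supports, so $\|w\|\le66\eta$ as well. Hence
$$|Z|\le\sum_{k=2}^{d-1}\frac{4^k\tau_k(66\eta)^k}{k!}\le\Gamma.\qquad∎$$

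> **Algorithm 2** Finite-order and Gevrey statistics
>
> 1. Compute a pilot $F_0$ with error at most $\eta$.
> 2. Let $E_1$ be the average of $L_1[\Delta_X-F_0]$ over $O(\epsilon^{-2})$ fresh samples $X$.
> 3. Let $E_2$ be the average of $O(1+\Gamma^2/\epsilon^2)$ independent trials. In each trial, draw $J$. If $\sum_aJ_a>J^*$, the trial returns $0$. Otherwise generate the $\xi_{a,i}$ with $i\le J_a$ one after another, and return $Z$ from (6).
> 4. Output $T(F_0)+E_1+E_2$.
>
> Each summand is rounded to a multiple of $\epsilon/20$ before it is accumulated.

*Proof of Theorem 5.1.* Since $\mathbb E(3/2)^{J_a}=2$, Markov's inequality gives
$$\Pr\Big[\sum_aJ_a>J^*\Big]\le2^{K+1}(2/3)^{J^*}.$$
By (4), we can make this at most $\epsilon^2$ with $J^*=O(1/\eta)$.

Condition on a successful pilot. The summands of $E_1$ have mean $L_1[v]$ and absolute value at most $\tau_1$. For $E_2$, we have $\|\bar v-v\|\le\epsilon^2$ and $\|\bar v\|,\|v\|\le6\eta$, so multilinearity gives $|P(\bar v)-P(v)|\le\epsilon^2\Gamma/\eta$. Truncation at $J^*$ adds a bias of at most $\epsilon^2\Gamma$. Each trial therefore has mean $P(v)+o(\epsilon)$ and absolute value at most $\Gamma$. By Chebyshev's inequality, each unrounded average is within $\epsilon/4$ of its mean with probability at least $0.9$. Together with (5), this shows that the output is within $\epsilon$ of $T(F)$ with overall probability at least $0.7$.

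A trial reads $O(\eta^{-4})$ samples. By (4), the total is $O(\epsilon^{-2}+\eta^{-4}(1+\Gamma^2/\epsilon^2))=O(\epsilon^{-2})$. The memory holds the pilot, $J$ in unary, at most $J^*$ functions $\xi_{a,i}$, and a constant number of counters of $O(\log\frac1\epsilon)$ bits. This is space $O(1/\eta)$, as required.

For the lower bounds, Theorem 4.1 and Lemma 2.3 give $\Omega(\epsilon^{-1/\beta})$ and, for $s>1$, $\Omega(\log^{s-1}\frac1\epsilon)$. Finally, consider $T(F)=\tau_1F(0)$ on distributions over $\{0,1\}$. An algorithm has at most $3^r2^b$ possible outputs, and these must come within $\epsilon$ of every point of $[0,\tau_1]$. Hence $r+b=\Omega(\log\frac1\epsilon)$. Estimating this statistic amounts to estimating the bias of a coin, so $\Omega(\epsilon^{-2})$ samples are necessary. ∎

For analytic statistics, Theorem 5.1 and Lemma 4.4 together make the finite memory of Corollary 4.2 small.

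**Corollary 5.4.** *A globally $\boldsymbol\tau$-robust statistic with $\tau_k=R^kk!$ can be estimated at every distribution on $\mathbb R$ using no registers, $O(\log^2\frac1\epsilon\log\log\frac1\epsilon)$ bits and $O(\epsilon^{-2})$ samples.*

*Proof.* Let $F_0=\Delta_0$. For any $G$, the function $g(u)=T(F_0+u(G-F_0))-T(F_0)$ extends holomorphically to the $1/(2R)$-neighborhood $\Omega$ of $[0,1]$, where $|g|\le R+1$. Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$, and let $z_0=\varphi^{-1}(1)$.

The power series of $g\circ\varphi$, truncated at degree $d=O(\log\frac1\epsilon)$ and evaluated at $z_0$, is within $\epsilon/8$ of $g(1)$. Its real part has the form $\sum_{k\le d}c_kg^{(k)}(0)/k!$, with $c_k$ independent of $G$. Cauchy's estimate gives $|c_k|\le(\sup|\varphi|)^k/(1-|z_0|)$. So $T$ is uniformly within $\epsilon/8$ of a polynomial of degree $d$ whose nonconstant terms are forms of norm $e^{O(d)}$.

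Apply Lemma 4.4 to these forms with $\log m=O(d\log d)$, and take a common refinement. Rounding every point to a representative of its cell then changes the polynomial by at most $\epsilon/4$, and so changes $T$ by at most $\epsilon/2$. This holds at empirical distributions, and hence at all distributions by Glivenko–Cantelli and continuity.

Run Algorithm 2 with accuracy $\epsilon/2$ on the rounded stream. Each of its $O(\log\frac1\epsilon)$ registers can be replaced by a cell index of $O(d\log d)$ bits. ∎
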